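# Sharp Adaptive Concentration Inequalities Beyond the Martingale Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential algorithms need concentration bounds that remain valid when the sample size depends on the data. For an iterated-logarithm boundary with parameters $a,b,c$, the Adaptive Hoeffding inequality of Zhao, Zhou, Sabharwal and Ermon bounds the crossing probability by $\zeta(2a/c)e^{-2b/c}$. We show that the true worst case over independent subgaussian samples is $(\kappa+o(1))\sqrt b\,(\log b)^{1-2a}e^{-2b}$ as $b\to\infty$, with $\kappa$ explicit, and that Gaussian samples attain it. For subgaussian martingales the worst case is asymptotically $2^{2a-1}$ times larger. No choice of mixture, stitching scheme or other method valid for martingales can therefore match our bound. For more general boundaries the gap is unbounded, and we locate the growth rate at which the Gaussian walk stops being the worst case.

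## 1 Introduction

An agent that learns from random samples must decide when it has seen enough. In sequential testing and best arm identification, it typically stops when a running sum crosses a boundary. Its risk is the probability that noise alone causes a crossing, and any overestimate of that risk is paid for in samples.

Zhao et al. [1] bounded this risk for independent subgaussian samples, and later work tightened their bound by stitching and by mixing exponential supermartingales [2, 3]. These arguments do not use independence. They apply equally when an adversary picks the law of each sample after seeing the past. This leaves open what the worst-case risk is, and whether such arguments can reach it.

We answer both questions in the high-confidence limit. We find the worst-case risk, including its constant, for independent samples and for martingales, and the two differ. A martingale can steer itself to land exactly on the boundary. Independent samples cannot do so at many different times, and we prove a finite-sample inequality that expresses this. As an application, we calibrate the sequential test of [1] up to an additive $o(1)$.

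## 2 Adaptive Inequalities and Their Risk

We first fix the classes of walks to be compared.

**Definition 1.** A random variable $X$ is *$d$-subgaussian* if $\mathbb E e^{\lambda X}\le e^{d^2\lambda^2/2}$ for all real $\lambda$. A walk $S_n=X_1+\dots+X_n$ is a *$d$-subgaussian martingale* if each $X_i$ satisfies this conditionally on the past.

**Definition 2** (Risk). Let $H:[1,\infty)\to[1,\infty]$ be nondecreasing and let $f(n)=\sqrt{nH(n)/2}$. The *risk* of a walk is $\Pr[\exists n,\ S_n\ge f(n)]$. We write $R_{\rm gauss}$ for the risk under i.i.d. $N(0,1/4)$ increments. We write $R_{\rm iid}$, $R_{\rm ind}$ and $R_{\rm mart}$ for its supremum over $1/2$-subgaussian walks with i.i.d., independent and martingale increments.

Thus $R_{\rm gauss}\le R_{\rm iid}\le R_{\rm ind}\le R_{\rm mart}$. The laws in each supremum may depend on the boundary. We write $u\sim v$ if $u/v\to1$, and $u\asymp v$ if $u/v$ stays between positive constants.

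### 2.1 Fixed Times vs. Stopping Times

At a fixed time, Hoeffding's bound gives $\Pr[S_n\ge f(n)]\le e^{-H(n)}$ in all four cases. By Proposition 1 of [1], the risk equals the largest value of $\Pr[J<\infty,\ S_J\ge f(J)]$ over stopping times $J$. Each $R$ is therefore the best possible right-hand side of an adaptive inequality for its class.

### 2.2 Related Inequalities

Following the finite-time laws of the iterated logarithm in [4, 5], Zhao et al. considered

$$f(n)=\sqrt{an\log(\log_c n+1)+bn},\qquad\text{that is,}\quad H(t)=2b+2a\log(1+\log_c t).\tag{1}$$

Their main theorem gives $R_{\rm iid}\le\zeta(2a/c)e^{-2b/c}$ for $c>1$ and $a>c/2$. The stitching theorem of Howard et al. [2], with epoch ratio $c$, replaces $c$ in this bound by $(c^{1/4}+c^{-1/4})^2/4$.

The tightest known boundaries come from the method of mixtures [6, 2, 3], recently studied as a minimax strategy by Balsubramani [7]. Mixture boundaries are unimprovable when the variance process may be chosen freely [2, Proposition 4], but this does not settle the case of one sample per unit of time. Ramdas and Martinez-Taboada [8] pursue the different goal of adapting to an unknown variance. All of these results hold for martingales.

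For a *fixed* distribution, nonlinear renewal theory gives sharp crossing asymptotics [9, 10, 11]. Our Gaussian estimates use its methods, and we do not regard them as new. To our knowledge, the upper bound over all independent subgaussian laws, the matching martingale construction, and the gap between them are new. The upper bound is related in spirit to Talagrand's missing factor for bounded sums at a fixed time [12]. Its proof uses the ratio of a Laplace transform to the Gaussian one, which was studied for other purposes in [13].

## 3 Sharp Adaptive Hoeffding-like Bounds

Our main result determines the risk of the boundary (1).

**Theorem 1** (Sharp Adaptive Hoeffding Inequality). *Let $f$ be given by (1), with any $a>1/2$ and $c>1$, and put $\kappa=\frac{(\log c)^{2a}}{(2a-1)\sqrt{2\pi}}$.*

1. *For every $b\ge1/2$,*
$$R_{\rm mart}\le\left(2+\frac{\log c}{(2a-1)\sqrt{2\pi}}\sqrt{b+1+\frac a{2a-1}}\right)e^{-2b}.$$
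2. *As $b\to\infty$,*
$$R_{\rm ind}\sim R_{\rm iid}\sim R_{\rm gauss}\sim\kappa\sqrt b\,(\log b)^{1-2a}e^{-2b}.$$
3. *As $b\to\infty$, $R_{\rm mart}\sim2^{2a-1}R_{\rm ind}$.*

For the parameters recommended in [1], part 1 takes a simple form.

**Corollary 1.** *If $a=0.6$, $c=1.1$ and $b\ge1/2$, then every $1/2$-subgaussian martingale and every finite random time $J$ satisfy*
$$\Pr[S_J\ge f(J)]\le(2+0.2\sqrt{b+4})\,e^{-2b}.$$

At $b=3$ this is below $0.0063$, whereas the bound of [1] is about $0.05$.

Part 1 is an explicit mixture bound. The advance over existing methods lies in parts 2 and 3. Part 2 cannot be improved by any constant factor. By part 3, every inequality valid for subgaussian martingales asymptotically exceeds it by a factor of at least $2^{2a-1}$.

### 3.1 More General Boundaries

Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. Define

$$G(x)=\int_x^\infty y^2\varphi(y)\,dy=x\varphi(x)+\bar\Phi(x),\qquad I(N)=\int_N^\infty G\big(\sqrt{2H(t)}\big)\frac{dt}{2t}.$$

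This is a version of the integral in the Kolmogorov–Erdős test. Terms with $H=\infty$ are read as zero.

**Theorem 2** (Finite-sample bounds). *Let $H$ be as in Definition 2 and let $N\ge1$ be an integer.*

1. *Every $1/2$-subgaussian martingale satisfies $\Pr[\exists n\ge N,\ S_n\ge f(n)]\le2e^{-H(N)}+I(N)$. Hence*
$$R_{\rm mart}\le\sum_{n<N}e^{-H(n)}+2e^{-H(N)}+I(N).$$
2. *If $N\le H(1)+1$, then, with $m$ ranging over $1,2,4,8,\dots$,*
$$R_{\rm ind}\le\sum_{m<N}\min\left\{m,\ 260\sqrt m+12\sqrt{H(m)/m}\right\}e^{-H(m)}+2e^{-H(N)}+I(N).$$

Under independence, a long block of $m$ times costs about $\sqrt m$ Hoeffding bounds instead of $m$. This lets the integral start at time $H(1)$ instead of $\sqrt{H(1)}$.

**Definition 3** (Regular boundary). A family $H=\beta+h$, indexed by $\beta\ge1$, is *regular* if $h$ is a fixed $C^1$ function with $h(1)=0$, $0\le th'(t)\le A$ for some constant $A$, and $\int_1^\infty\sqrt{1+h}\,e^{-h}\,dt/t<\infty$.

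**Theorem 3** (Gaussian extremality). *Let $H=\beta+h$ be regular and let $\beta\to\infty$.*

1. *If $\limsup_{t\to\infty}th'(t)<1/4$, then $R_{\rm ind}\sim R_{\rm gauss}$.*
2. *If $th'(t)\to0$, then $R_{\rm ind}\sim I(\beta)$ and $R_{\rm mart}\sim I(\sqrt\beta)$.*

The last result of this section shows that $1/4$ cannot be increased.

**Theorem 4.** *Let $H(t)=\beta+p\log t$ with $0<p<1$. As $\beta\to\infty$,*
$$R_{\rm gauss}\asymp\beta^{1/2-p}e^{-\beta},\qquad R_{\rm mart}\asymp\beta^{(1-p)/2}e^{-\beta},$$
*and both $R_{\rm iid}$ and $R_{\rm ind}$ equal $\beta^{\max\{1/2-p,\,(1-p)/3\}+o(1)}e^{-\beta}$.*

For $p<1/4$, every martingale bound thus loses a factor of order at least $\beta^{p/2}$ on independent samples. For $p>1/4$, some i.i.d. walks cross far more often than the Gaussian walk.

## 4 Application to Sequential Testing

The symmetric boundary test of [1] draws i.i.d. samples with unknown mean $\mu\ne0$ and $1/2$-subgaussian noise. It stops when $|S_n|\ge f(n)$ and reports the sign of $S_n$. To guarantee error probability $\delta$, Zhao et al. take $2b=c\log(1/\delta)+c\log\zeta(2a/c)$.

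**Theorem 5.** *Fix $a>1/2$ and $c>1$. Let $b^*(\delta)$ be the infimum of the $b$ for which this test errs with probability at most $\delta$ under every such law. As $\delta\to0$,*
$$2b^*(\delta)=\log\tfrac1\delta+\tfrac12\log\log\tfrac1\delta-(2a-1)\log\log\log\tfrac1\delta+\log\tfrac\kappa{\sqrt2}+o(1).$$

## 5 Conclusions

We determined the asymptotically exact form of the Adaptive Hoeffding inequality and showed that it lies strictly below every bound valid for martingales. This separation is a high-confidence result. The constants in Theorem 2(2) are large, and we do not claim a gain over numerically optimized mixtures at levels such as $\delta=0.05$.

## A Appendix

We multiply all increments by 2, so that they are 1-subgaussian, and write
$$x(t)=\sqrt{2H(t)},\qquad f(t)=\sqrt t\,x(t),\qquad\rho(t)=f(t)/t.$$
Throughout, $W_n$ is a standard Gaussian walk.

### A.1 Proof of the finite-sample inequalities

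For a 1-subgaussian $X$, define the entire functions $\psi(z)=\mathbb Ee^{zX-z^2/2}$ and $u=1-\psi$. On the real line, $0\le u\le1$. For real $\lambda$, define a measure $\nu_\lambda$ of mass $\psi(\lambda)\le1$ by
$$\int g\,d\nu_\lambda=\mathbb E\big[e^{\lambda X-\lambda^2/2}g(X-\lambda)\big].$$
For complex $z$,
$$\int e^{zy}\,\nu_\lambda(dy)=e^{z^2/2}\psi(\lambda+z),\qquad|\psi(\lambda+z)|\le e^{(\operatorname{Im}z)^2/2}.\tag{2}$$
A subscript $i$ refers to $X_i$. For independent increments,
$$\Pr[S_n\ge n\lambda]=e^{-n\lambda^2/2}\int_{[0,\infty)}e^{-\lambda y}\,(\nu_{1,\lambda}*\dots*\nu_{n,\lambda})(dy).\tag{3}$$
In particular, for $\lambda>0$ this probability is at most $\exp(-n\lambda^2/2-\sum_{i\le n}u_i(\lambda))$.

**Lemma 1.** *On $\mathbb R$ we have $|u'''|\le6$. For $|s|\le1/6$, the Fourier transform of $\nu_\lambda$ satisfies*
$$|\hat\nu_\lambda(s)|^2\le1-s^2\big(3/4-u''(\lambda)\big).$$

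*Proof.* Both $\psi(\lambda+z)$ and $\int e^{zy}d\nu_\lambda$ are bounded in modulus by $e^{|z|^2/2}$. By Cauchy's estimate with radius $\sqrt k$, their $k$th derivatives at $0$ are at most $k!(e/k)^{k/2}$ in modulus. Hence $|u''|\le3$, $|u'''|\le6$ and $\int y^4d\nu_\lambda\le12$. Since $0\le u(\lambda+r)\le u+u'r+3r^2/2$ for all real $r$, we also have $u'^2\le6u$.

By (2), the moments of $\nu_\lambda$ of orders $0,1,2$ are $\psi$, $\psi'$ and $\psi+\psi''$. Write $|\hat\nu_\lambda(s)|^2=\iint\cos(s(y-y'))\,d\nu_\lambda d\nu_\lambda$. Using $\cos r\le1-r^2/2+r^4/24$ and $(y-y')^4\le8(y^4+y'^4)$, we get
$$|\hat\nu_\lambda(s)|^2\le\psi^2-s^2(\psi^2+\psi\psi''-\psi'^2)+8s^4.$$
Here $\psi^2\le1-u$, and the bracket is at least $(1-2u)+(-u''-3u)-6u$. The right side is therefore at most $1-u(1-11s^2)-s^2(1-u''-8s^2)$, which gives the claim. ∎

At any given $\lambda$, either the tilted walk is spread out or $u$ is strongly convex. In the second case Hoeffding's bound is loose at most nearby values of $\lambda$. The next lemma combines the two cases.

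**Lemma 2.** *For independent 1-subgaussian increments, an integer $m\ge1$ and $x\ge\sqrt{2m}$,*
$$\sum_{n=m}^{2m-1}\Pr[S_n\ge x\sqrt n]\le\big(260\sqrt m+8x/\sqrt m\big)e^{-x^2/2}.$$

*Proof.* Put $\lambda_n=x/\sqrt n\ge1$, $L=x/\sqrt m\ge\sqrt2$ and $\bar u=m^{-1}\sum_{i\le m}u_i$.

*Times with $\bar u''(\lambda_n)\le1/2$.* Let $\nu$ be the convolution in (3) with $\lambda=\lambda_n$. Lemma 1, applied to its first $m$ factors, gives $|\hat\nu(s)|\le e^{-ms^2/8}$ for $|s|\le1/6$. As in Esseen [14], we use the kernel
$$\left(\frac{\sin(y/12)}{y/12}\right)^2=6\int_{-1/6}^{1/6}(1-6|s|)e^{\mathrm isy}\,ds,$$
which exceeds $0.97$ on $[-3,3]$. Integrating its translates shows that every interval of length 6 has $\nu$-mass at most $(6/0.97)\sqrt{8\pi/m}$. Summing over consecutive intervals with weights $e^{-6j}$ bounds the integral in (3) by $32/\sqrt m$. These times contribute at most $32\sqrt m\,e^{-x^2/2}$ in total.

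*Times with $\bar u''(\lambda_n)>1/2$.* Cover $[L/\sqrt2,L]$ by at most $8L$ closed intervals of length $1/24$. On any of them that contains such a $\lambda_n$, Lemma 1 gives $\bar u''\ge1/4$. Hence $\bar u(\lambda)\ge(\lambda-\lambda^*)^2/8$ there, where $\lambda^*$ minimizes $\bar u$ on that interval.

The $\lambda_n$ are at least $\Delta=L/(2^{5/2}m)$ apart. The sum of a nonnegative unimodal function over $\Delta$-separated points is at most its maximum plus $\Delta^{-1}$ times its integral. So, within one interval,
$$\sum e^{-m\bar u(\lambda_n)}\le1+\Delta^{-1}\sqrt{8\pi/m}\le1+28.5\sqrt m/L.$$
By the remark after (3), these times contribute at most $(8L+228\sqrt m)e^{-x^2/2}$. ∎

*Proof of Theorem 2.* Part 1 uses the method of mixtures [6]. We may assume that $x_0=x(N)\ge\sqrt2$ and $I(N)$ are finite. Then $T_y=\sup\{t\ge N:x(t)\le y\}$ is finite for each $y\ge x_0$.

Let $\mu_y$ have density $y/(\sqrt{2\pi}\lambda)$ on $[x_0/\sqrt{T_y},\,y/\sqrt N]$. Add an atom of mass $\frac12+\frac1{x_0\sqrt{2\pi}}$ at the left endpoint and an atom of mass $\frac12$ at the right endpoint.

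Fix $n\ge N$ with $x=x(n)\le y$. The substitution $z=\lambda\sqrt n-x$ maps the support of $\mu_y$ to $[-z_1,z_2]$ with $z_1,z_2\ge0$, and gives $\lambda f(n)-n\lambda^2/2=(x^2-z^2)/2$. Since $y/(x+z)\ge1-z/x$,
$$\int_{-z_1}^{z_2}\frac y{x+z}\varphi(z)\,dz\ge1-\bar\Phi(z_1)-\bar\Phi(z_2)-\frac{\varphi(z_1)}x.$$
The atoms make up for the subtracted terms, because $\bar\Phi(z)\le\frac12e^{-z^2/2}$ for $z\ge0$. Thus $\int e^{\lambda f(n)-n\lambda^2/2}\mu_y(d\lambda)\ge e^{x^2/2}$.

Let $\mu=\int_{x_0}^\infty\mu_y\,ye^{-y^2/2}dy$. Integrating the last bound over $y\ge x(n)$ shows that the nonnegative supermartingale $\int e^{\lambda S_n-n\lambda^2/2}\mu(d\lambda)$ is at least 1 whenever $n\ge N$ and $S_n\ge f(n)$. By Ville's inequality, it reaches 1 with probability at most its initial value
$$\Big(1+\frac1{x_0\sqrt{2\pi}}\Big)e^{-x_0^2/2}+\int_{x_0}^\infty y^2\varphi(y)\Big(\log\frac y{x_0}+\frac12\log\frac{T_y}N\Big)dy.$$
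By Fubini's theorem, the second logarithm contributes $I(N)$. The first contributes $\int_{x_0}^\infty G(y)\,dy/y\le(1+x_0^{-2})\bar\Phi(x_0)\le1.5\,\varphi(x_0)/x_0$. Since $1+2.5/(x_0\sqrt{2\pi})<2$, the first claim follows. Hoeffding's bound covers the times $n<N$.

For part 2, cover the times $n<N$ by dyadic blocks $[m,2m)$. On each block $f(n)\ge x(m)\sqrt n$, and $x(m)^2\ge2m$. Apply the better of Hoeffding's bound and Lemma 2. ∎

### A.2 Lower bounds

From now on $H=\beta+h$ is regular, $\beta$ is large, and $o(1)$ refers to $\beta\to\infty$. Constants may depend on $h$. We have
$$-\frac{t\rho'(t)}{\rho(t)}\in\Big[\frac12-\frac A{2\beta},\frac12\Big],\qquad\text{so}\qquad\Big(\frac st\Big)^{1/2}\le\frac{\rho(t)}{\rho(s)}\le\Big(\frac st\Big)^{1/4}\quad(s\le t).\tag{4}$$
Since $x\varphi(x)\le G(x)\le(1+x^{-2})x\varphi(x)$, for $1\le s\le t\le\beta^2$ we also have
$$C^{-1}\sqrt\beta\,e^{-H(t)}\log(t/s)\le I(s)-I(t)\le C\sqrt\beta\,e^{-H(s)}\log(t/s).\tag{5}$$
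Let $\tau_0=\inf\{n:W_n\ge f(n)\}$. We write $\varepsilon_K$ for quantities that do not depend on $\beta$ and tend to 0 as $K\to\infty$.

**Lemma 3.** *For each sufficiently large $K$, and all $\beta$ sufficiently large in terms of $K$,*
$$\Pr[K\beta<\tau_0<\infty]\ge(1-\varepsilon_K)\,I((K+8)\beta),$$
$$R_{\rm mart}\ge(1-\varepsilon_K)\Big[I(2K\sqrt\beta)-I\big(\beta/(2K^2)\big)+I((K+8)\beta)\Big].$$

*Proof.* For the first claim, let $\mathcal E=\emptyset$ and $\mathcal T=[(K+8)\beta,\infty)$. For the second, let $\mathcal E$ be the set of integers in $[K\sqrt\beta,\beta/K^2]$, and add $[2K\sqrt\beta,\beta/(2K^2)]$ to $\mathcal T$.

*Step 1: construction.* Put $k_m=\lceil K\beta/m\rceil$ for $m\in\mathcal E$ and $k_m=0$ otherwise, so that $k_m\le2m/K$. Define
$$g(m)=m\rho(m+k_m)=\frac m{m+k_m}f(m+k_m)\le f(m).$$
Within $\mathcal E$ we have $k_{m-1}-k_m\in\{0,1\}$. It follows that $g(m)\ge g(m-1)$, except possibly at the first element of $\mathcal E$.

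Run a standard Gaussian walk until $\tau=\inf\{m:S_m\ge g(m)\}$, and let $D=S_\tau-g(\tau)$. If $\tau\in\mathcal E$, put $k=k_\tau$ and $v=\rho(\tau+k)-D/k$. If also $v>0$, draw the next $k$ increments independently from the discrete Gaussian law
$$\Pr[X=jv]=e^{-j^2v^2/2}/\theta(v)\quad(j\in\mathbb Z),\qquad\theta(v)=\sum_{j\in\mathbb Z}e^{-j^2v^2/2}.$$
All other increments are standard Gaussian. The discrete Gaussian is well known to be 1-subgaussian. Indeed, by Poisson summation, $\lambda\mapsto\sum_je^{-(jv-\lambda)^2/2}$ has positive Fourier coefficients and so is largest at $0$.

If all $k$ increments equal $v$, then $S_{\tau+k}=f(\tau+k)$. Define
$$Z=\theta(v)^{-k}e^{-kv^2/2}\mathbf 1\{v>0\}\ \text{ if }\tau\in\mathcal E,\qquad Z=\mathbf 1\{\tau>K\beta\}\ \text{ otherwise}.$$
Both claims follow from a lower bound on $\mathbb E[Z;\tau<\infty]$.

Let $\mathbb E_\lambda$ refer to i.i.d. $N(\lambda,1)$ increments. Following Lai and Siegmund [9], we integrate the likelihood ratio over the drift. Since $\int e^{\lambda S_n-n\lambda^2/2}d\lambda=\sqrt{2\pi/n}\,e^{S_n^2/(2n)}$,
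$$\mathbb E[Z;\tau<\infty]=\int_{\mathbb R}\mathbb E_\lambda\Big[Z\sqrt{\tau/(2\pi)}\,e^{-S_\tau^2/(2\tau)};\ \tau<\infty\Big]d\lambda.\tag{6}$$
Fix $t\in\mathcal T$, and put $\lambda=\rho(t)$ and $\eta=4/K$. Under $\Pr_\lambda$, write $S_m=\lambda m+W_m$. The estimates below are uniform in $t$.

*Step 2: $\Pr_\lambda[|\tau/t-1|>\eta]=o(1)$.* For $n=\lfloor(1+\eta)t\rfloor$, (4) gives $\Pr_\lambda[\tau>n]\le\bar\Phi(\sqrt n(\rho(t)-\rho(n)))=o(1)$.

For $m\le(1-\eta)t$, we have $m+k_m\le(1+\eta/2)m\le(1-\eta/2)t$. By (4), $g(m)-\lambda m\ge\omega f(m)$ with $\omega=\eta/16$. We split these $m$ into three ranges.

- For $m\le\beta$, the probability of stopping is at most $\beta e^{-\omega^2\beta}$.
- For $m\ge t/H(t)^2$, we have $H(m)\ge H(t)-2A\log H(t)\ge H(t)/2$. Cover this range by $O(\log H(t))$ intervals $[s,2s]$. Each contributes at most $\Pr[\max_{m\le2s}W_m\ge\omega\sqrt{sH(t)}]\le e^{-\omega^2H(t)/4}$.
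- For $\beta<m<t/H(t)^2$, we have $g(m)=f(m)$ and $\lambda\sqrt m\le2/x(t)\le2/x(m)$. Thus $g(m)-\lambda m\ge\sqrt{2m(H(m)-2)}$. Theorem 2(1), applied to $H-2$ with $N=1$, bounds the probability by $O(\sqrt\beta e^{-\beta})$.

Each range contributes $o(1)$, since $H(t)\ge\beta$.

*Step 3: overshoot.* Suppose $|m/t-1|\le\eta$. Then $g(m)\ge g(m-1)$, so $d=g(m)-S_{m-1}>0$ on $\{\tau\ge m\}$. For $X\sim N(\lambda,1)$ and $y\ge0$, log-concavity of the normal tail gives
$$\Pr[X>d+y\mid X\ge d]\le\Pr[X>y\mid X\ge0]\le2\bar\Phi(y-\lambda).$$
Hence the event $\Omega=\{|\tau/t-1|\le\eta,\ D\le\lambda+K^{1/4}\}$ has $\Pr_\lambda$-probability at least $1-\varepsilon_K$.

*Step 4: on $\Omega$, $Ze^{-S_\tau^2/(2\tau)}\ge(1-\varepsilon_K)e^{-H(t)}$.* If $t\ge(K+8)\beta$, then $Z=1$, $\lambda^2\le3/K$, $\rho(\tau)\le2\lambda$ and $D\le2K^{1/4}$. Therefore
$$S_\tau^2/(2\tau)=H(\tau)+\rho(\tau)D+D^2/(2\tau)\le H(t)+O(K^{-1/4}).$$

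Otherwise $\tau\in\mathcal E$ and $2\beta/t\le\lambda^2\le3\beta/t$. This gives
$$\lambda\ge2K,\qquad D\le2\lambda,\qquad K\lambda^2/4\le k\le2K\lambda^2\le\lambda^3,\qquad v\ge\lambda/2.$$
Substitute $S_\tau=\tau\rho(\tau+k)+D$. The terms linear in $D$ cancel:
$$\frac{S_\tau^2}{2\tau}+\frac{kv^2}2=H(\tau+k)+\frac{D^2}{2\tau}+\frac{D^2}{2k}\le H(t)+O(1/K).$$
Also $k\log\theta(v)\le3\lambda^3e^{-\lambda^2/8}\le\varepsilon_K$, which proves the claim.

*Step 5: integration.* The integrand of (6) at $\lambda=\rho(t)$ is at least $(1-\varepsilon_K)\sqrt{t/(2\pi)}\,e^{-H(t)}$. By (4),
$$\sqrt{t/(2\pi)}\,e^{-H(t)}|\rho'(t)|=(1+o(1))\,\frac{G(x(t))}{2t}$$
uniformly in $t$. Integrating over $\mathcal T$ proves both claims. ∎

### A.3 Comparison with the Gaussian walk

Put $U=\sqrt\beta\,e^{-H(\beta)}$. We use Selberg's majorant [15]: for every bounded interval $J$ and every $T>0$, there is a continuous integrable $F\ge\mathbf 1_J$ whose Fourier transform is supported in $[-T,T]$ and which satisfies $\int F=|J|+2\pi/T$.

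**Lemma 4.** *Fix $K>1$. Uniformly over walks with independent 1-subgaussian increments, the first time $\tau$ with $S_\tau\ge f(\tau)$ satisfies*
$$\Pr[\beta/K\le\tau\le K\beta]\le\Pr[\beta/K\le\tau_0\le K\beta]+o(U).$$

*Proof.* Take any sequence $\beta\to\infty$, with one walk for each $\beta$. It suffices to prove the bound along a subsequence. Constants may now depend on $K$, and $n$ always lies in $[\beta/K,K\beta]$. Then $p_n:=e^{-H(n)}/\sqrt{2\pi n}\asymp U/\beta$, and $\rho(n)=\sqrt{2\beta/n}+o(1)$ stays in a compact subset of $(0,\infty)$.

By (2), the entire functions $\beta^{-1}\sum_{i\le s\beta}u_i(z)$, for $0\le s\le K$, are locally bounded in $z$ and Lipschitz in $s$ up to $O(1/\beta)$. By Montel's theorem and a diagonal argument, along a subsequence they converge locally uniformly to entire functions $V_s$ that are continuous in $s$. On $\mathbb R$ these are nonnegative and nondecreasing in $s$. Let $s^*$ be the largest $s\le K$ with $V_s\equiv0$.

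*Step 1: times $n>s^*\beta$.* If $s^*<K$, fix $0<\epsilon<K-s^*$. The function $V_{s^*+\epsilon}$ has finitely many zeros in any compact interval. Remove $[s^*\beta,(s^*+\epsilon)\beta]$, and remove small intervals around the times $2\beta/\lambda^2$ that correspond to those zeros $\lambda$. We can do this with total length at most $2\epsilon\beta$, using a number of intervals that does not depend on $\beta$.

At the remaining times, (3) gives $\Pr[S_n\ge f(n)]\le e^{-H(n)-\epsilon'\beta}$ for some $\epsilon'>0$. On each removed interval, apply Theorem 2(1) with $H$ set to $\infty$ beyond its right endpoint. By (5), these intervals contribute $O(\epsilon U)+o(U)$. Since $\epsilon$ is arbitrary, the times $n>s^*\beta$ contribute $o(U)$.

*Step 2: times $n\le s^*\beta$.* We have $\xi:=\beta^{-1}\sum_{i\le s^*\beta}\int_0^1u_i\to0$. Call $i\le s^*\beta$ *good* if $\int_0^1u_i\le\sqrt\xi$. All but $o(\beta)$ of these indices are good. By Montel's theorem and the identity theorem, $\psi_i\to1$ locally uniformly on $\mathbb C$, uniformly over good $i$.

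Put $\lambda=\rho(n)$. By (2), $\nu_{i,\lambda}$ converges weakly to $N(0,1)$, uniformly over $n$ and good $i$. Moreover, $\log|\hat\nu_{i,\lambda}(s)|^2$ is even and nonpositive at $0$, and its second derivative tends to $-2$ uniformly on bounded sets. Hence $|\hat\nu_{i,\lambda}(s)|\le e^{-(1-o(1))s^2/2}$ on any fixed $[-T,T]$.

Fix an integer $k\ge1$ and let $\nu=\nu_{1,\lambda}*\dots*\nu_{n-k,\lambda}$. Selberg's majorant satisfies $|\hat F|\le\int F$. Fourier inversion therefore gives, uniformly over intervals $J$,
$$\nu(J)\le\frac{|J|+2\pi/T}{2\pi}\int_{-T}^T|\hat\nu|\le(1+o(1))\frac{|J|+2\pi/T}{\sqrt{2\pi n}}.\tag{7}$$

Let $B_n=\{S_n\ge f(n),\ S_{n-j}<f(n-j)\text{ for }1\le j\le k\}$, an event that contains $\{\tau=n\}$. By (4), $f(n)-f(n-j)=j\lambda/2+o(1)$. The change of measure in (3), with $y=y_1+\dots+y_n$, gives
$$\Pr[B_n]=e^{-H(n)}\int e^{-\lambda y}\,\mathbf 1\{0\le y<M\}\prod_{i\le n}\nu_{i,\lambda}(dy_i),\tag{8}$$
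where $M=\min_{1\le j\le k}(y_n+\dots+y_{n-j+1}+j\lambda/2)+o(1)$.

The function $e^{-\lambda y}\mathbf 1\{0\le y<M\}$ is an average of indicators of intervals. We may thus integrate the first $n-k$ coordinates using (7), and the last $k$ using weak convergence. Letting $T$ be arbitrarily large, we obtain
$$\Pr[\tau=n]\le p_n(\gamma_k(\lambda)+o(1)),\qquad\gamma_k(\lambda)=\mathbb E\int_0^\infty e^{-\lambda y}\,\mathbf 1\Big\{y<\min_{1\le j\le k}(W_j+j\lambda/2)\Big\}dy,$$
whenever the last $k$ indices are good. This excludes only $o(\beta)$ times $n$. For each of those, (7) and (8) still give the bound $O(p_n)$, so together they contribute $o(U)$.

*Step 3: the Gaussian walk.* Here $\nu_{i,\lambda}=N(0,1)$, and dominated convergence in (8) gives $\Pr[B_n]=p_n(\gamma_k(\lambda)+o(1))$. It remains to subtract crossings before time $n-k$.

The density of $W_n$ at $f(n)+y$ is at most $p_ne^{-\lambda y}$. Given this value, and with $m=n-j$, the variable $W_m$ is normal with mean $\frac mn(f(n)+y)$ and variance $mj/n$. By (4), $f(m)-\frac mnf(n)\ge\rho(m)mj/(4n)$. For $y\ge0$, the conditional probability of $W_m\ge f(m)$ is therefore at most $\bar\Phi(\sqrt{j/(8K)}-y)$. Hence
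$$\Pr[\tau_0=n]\ge p_n\Big(\gamma_k(\lambda)-o(1)-\int_0^\infty e^{-\lambda y}\sum_{j>k}\bar\Phi\big(\sqrt{j/(8K)}-y\big)\,dy\Big).$$
The sum over all $j\ge1$ is at most $8K(1+y^2)$, so the integral tends to 0 as $k\to\infty$, uniformly in $n$. Since $\sum_np_n=O(U)$, summing over $n$ and letting $k\to\infty$ proves the lemma. ∎

### A.4 Proof of the sharp inequalities

*Proof of Theorem 3.* In both parts there is $p\in(0,1/4)$ with $e^{-H(s)}\le C(t/s)^pe^{-H(t)}$ for all $s\le t$. For fixed $0<\alpha\le1$, summing geometric series over dyadic $m$ gives
$$\sum_{m<\alpha\beta}\min\big\{m,\,260\sqrt m+12\sqrt{H(m)/m}\big\}e^{-H(m)}\le C\big(\alpha^{1/2-p}\sqrt\beta+\beta^{(1+2p)/3}\big)e^{-H(\beta)}.\tag{9}$$
Because $p<1/4$, the right side is at most $(C\alpha^{1/4}+o(1))U$.

For part 1, let $\tau$ be the first crossing time of an independent walk, and split its range into three pieces.

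- Lemma 2, Hoeffding's bound and (9) give $\Pr[\tau<\beta/K]\le(CK^{-1/4}+o(1))U$.
- Lemma 4 handles $\beta/K\le\tau\le K\beta$.
- Theorem 2(1) and (5) give $\Pr[K\beta<\tau<\infty]\le I((K+8)\beta)+(C/K+o(1))U$.

Combining these with the first claim of Lemma 3,
$$R_{\rm ind}\le(1-\varepsilon_K)^{-1}R_{\rm gauss}+(CK^{-1/4}+o(1))U,$$
where $C$ does not depend on $K$. Lemma 3 with one fixed $K$, together with (5), shows that $U=O(R_{\rm gauss})$. Now let $\beta\to\infty$ and then $K\to\infty$.

For part 2, let $N\in\{\sqrt\beta,\beta\}$. For each fixed $K$ we have $H(KN)-H(N/K)\to0$. The lower bound in (5), with $t/s$ an arbitrarily large constant, gives $\sqrt\beta e^{-H(N)}=o(I(N))$. The upper bound in (5) then gives $I(\alpha N)\sim I(N)$ for every fixed $\alpha>0$. Since $I(\beta)\le I(\sqrt\beta)$, Lemma 3 yields both lower bounds.

For the upper bounds, apply Theorem 2(2) at $\lceil\beta\rceil$, with (9), and Theorem 2(1) at $\lceil\sqrt\beta\rceil$:
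$$R_{\rm ind}\le I(\beta)+O\big(\sqrt\beta e^{-H(\beta)}\big),\qquad R_{\rm mart}\le I(\sqrt\beta)+O\big(\sqrt\beta e^{-H(\sqrt\beta)}\big).$$
Both error terms are negligible by the preceding paragraph. ∎

*Proof of Theorem 1.* The boundary (1) is regular with $\beta=2b$, and $th'(t)=2a/\log(ct)\to0$. Put $r=1+\log_cN$ and substitute $1+\log_ct=re^w$ in $I(N)$. For $x\ge\sqrt2$ we have $x\varphi(x)\le G(x)\le\sqrt{x^2+4}\,\varphi(x)$. Jensen's inequality for the density $(2a-1)e^{-(2a-1)w}$ then gives
$$\sqrt b\ \le\ \frac{(2a-1)\sqrt{2\pi}}{\log c}\,r^{2a-1}e^{2b}\,I(N)\ \le\ \sqrt{b+1+a\log r+\frac a{2a-1}}.$$
Taking $N=1$ in Theorem 2(1) proves part 1. For fixed $\gamma>0$, the same display gives
$$I(\beta^\gamma)\sim\gamma^{1-2a}\kappa\sqrt b\,(\log b)^{1-2a}e^{-2b}.$$
Parts 2 and 3 follow from Theorem 3 with $\gamma=1$ and $\gamma=1/2$. ∎

*Proof of Theorem 4.* Here $I(N)\asymp\sqrt\beta N^{-p}e^{-\beta}$ for $1\le N\le\beta^2$. Lemma 3 gives the lower bounds on $R_{\rm gauss}$ and $R_{\rm mart}$. The upper bound on $R_{\rm mart}$ is Theorem 2(1) with $N=\lceil\sqrt\beta\rceil$. The upper bound on $R_{\rm ind}$ is Theorem 2(2) with $N=\lceil\beta\rceil$. For $R_{\rm gauss}$, use $\bar\Phi(x(n))\le\beta^{-1/2}e^{-H(n)}$ for $n<\beta$ and Theorem 2(1) afterwards.

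It remains to construct an i.i.d. walk with risk at least $\beta^{(1-p)/3-o(1)}e^{-\beta}$. Let $N=\lfloor\beta^{1/3}/\log\beta\rfloor$ and $q=1-1/\beta$. Give $X$ mass $qe^{-\rho(n)^2/2}$ at each of $\pm\rho(n)$ for $n\le N$, and put the remaining mass at $0$. We have $\rho(N)\ge\beta^{1/3}$, so this defines a probability law. By (4), its atoms are at least $d=(\log\beta)^{3/2}/3$ apart.

We check that $X$ is 1-subgaussian. For $|\lambda|\le1$, symmetry gives $\mathbb Ee^{\lambda X}\le1+\lambda^2\,\mathbb E(\cosh X-1)\le1+\lambda^2/2$, since $\mathbb E(\cosh X-1)\to0$. For $|\lambda|\ge1$, use
$$\psi(\lambda)\le e^{-\lambda^2/2}+q\sum_{n\le N,\,\pm}e^{-(\lambda\pm\rho(n))^2/2}.$$
The atom nearest to $\lambda$ contributes at most $q$. The others contribute at most $2\sum_{j\ge0}e^{-(j+1/2)^2d^2/2}\le1/\beta$. Thus $\psi\le1$.

The events $\{X_1=\dots=X_n=\rho(n)\}$, for $n\le N$, are disjoint, and each forces a crossing. Their total probability is $\sum_{n\le N}q^ne^{-H(n)}\ge\frac12N^{1-p}e^{-\beta}$. ∎

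### A.5 Proof for sequential testing

*Proof of Theorem 5.* A wrong sign forces the centered walk to cross the boundary in the direction opposite to the mean. The error probability is thus at most $R_{\rm iid}$.

For the converse, take Gaussian samples with mean $\mu\uparrow0$. On almost every centered path that crosses $f$ and never crosses $-f$, the test errs once $|\mu|$ is small enough. Harris's inequality states that an increasing event and a decreasing event of independent variables are nonpositively correlated. The centered walk therefore crosses both $f$ and $-f$ with probability at most $R_{\rm gauss}^2$. By Fatou's lemma, the worst-case error is at least $R_{\rm gauss}-R_{\rm gauss}^2$.

By Theorem 1, the worst-case error is $(\kappa+o(1))\sqrt b\,(\log b)^{1-2a}e^{-2b}$. For bounded $b$, the first Gaussian sample alone keeps the error bounded away from zero, so $b^*(\delta)\to\infty$. Taking logarithms and solving for $b$ gives the stated expansion. ∎
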